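# Effects of Incident Information on Parallel Routes with Affine Costs: Adoption Regimes and Sharp Welfare Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the value of traffic information in nonatomic routing games with affine costs, where incidents change the slopes and free-flow times are fixed. A fraction of the players receives a common signal, and the rest are uninformed. Liu, Amin, and Schwartz (2016) computed this value for two routes, one incident-prone route, and a perfect signal, when uninformed players know only marginal distributions. We allow any number of parallel routes and any finite joint distribution of incidents and signal. Under marginal beliefs, we show that there are still four adoption regimes, some possibly empty, and we give the threshold at which the informed lose their advantage. Our main result is that on parallel networks, under marginal beliefs or a common prior, the social cost is at most $9/8$ times its no-information value at every informed fraction. With any number of information services and a common prior, the factor is $5/4$. Both constants are sharp. Finally, for one service whose posterior slopes are independent across edges, we show that the acyclic networks on which no population is ever harmed are exactly the series-parallel ones.

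*Key words:* value of information, Bayesian routing games, information paradox, series-parallel networks

## 1. Introduction

A Traveler Information System (TIS) changes the route choices of its subscribers, and thereby the travel times of everyone. That the change can be for the worse has been known since Arnott, de Palma, and Lindsey (1991). The simulations of Mahmassani and Jayakrishnan (1991) show that its size depends strongly on the number of subscribers. A road authority seldom controls that number, or the content of the reports. We therefore ask: *how does the value of incident information vary with adoption, and how negative can it be?*

Our starting point is the model of Liu, Amin, and Schwartz (2016), henceforth LAS. They consider two parallel routes with affine costs, one of which has a random slope. Their uninformed players know the marginal distributions of the state and of the signal, but not the dependence between the two. For a perfect signal, their Theorem 1 states that informed players have an advantage exactly below a threshold fraction. Their Theorem 2 describes the social value in four regimes. They leave the welfare effects of noisy signals to future work.

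Later work mostly assumes a common prior. Wu, Liu, and Amin (2017) revisit two routes under that assumption. Wu, Amin, and Ozdaglar (2021) treat general networks with several TISs and obtain thresholds for the *relative* value of information, which compares two populations in the same equilibrium. Their method uses a weighted potential derived from the common prior, so it does not cover the beliefs of LAS. The relative value also does not tell us whether anyone gains over the situation without information.

A second line of work makes that comparison. Emmerink et al. (1996) find Pareto improvements in a stylized model with elastic demand. Lindsey et al. (2014) compare zero and full information on two routes, and identify correlated conditions and unequal free-flow costs among the causes of harm. Griesbach et al. (2022) consider random free-flow times and *deterministic* slopes. They prove that full revelation is always an optimal public signal exactly on series-parallel networks, and that this fails when slopes are random as well. Ferguson, Brown, and Marden (2022) bound the harm of public signals on parallel networks by an additive term that depends on the number of routes and the range of the coefficients. The only parameter-free bound on social cost that we know for our setting is the factor $4/3$, which follows under a common prior from the price-of-anarchy argument (Roughgarden and Tardos 2002; Correa, Schulz, and Stier-Moses 2008).

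Our results assume affine costs, random slopes, and fixed free-flow times. First, Theorems 1 and 3 extend the two theorems of LAS, under their beliefs, to all parallel networks with correlated incidents and noisy signals. The one exception is the shape of the social value inside the third regime, which we determine only for two routes and a binary signal of any accuracy.

Second, we find the exact worst-case ratio of equilibrium cost to no-information cost. The table gives the supremum over all instances and population sizes.

| Network | Information | Beliefs | Social cost | Worst-off population | Theorem |
|---|---|---|---|---|---|
| series-parallel | one TIS, independent posterior slopes | marginal or common prior | $1$ | $1$ | 2 |
| parallel | one TIS, any signal | common prior | $9/8$ | $9/8$ | 4 |
| parallel | one TIS, any signal | marginal | $9/8$ | $2$ | 4 |
| parallel | any number of TISs, any signals | common prior | $5/4$ | $5/4$ | 5 |

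Sections 2–4 describe the environment, the game, and the beliefs. Section 5 characterizes the equilibrium, Section 6 analyzes the value of information, and Section 7 concludes.

## 2. Modeling Environment

### 2.1. Effect of Random Incidents

The network is a finite acyclic directed graph with edge set $E$, origin $o$, and destination $d$. Every edge lies on a *route*, that is, an $o$–$d$ path. The network is *parallel* if every edge joins $o$ to $d$, in which case we identify edges with routes. It is *series-parallel* if it is built from single edges by series and parallel compositions. The demand is normalized to one.

The state $\theta$ takes finitely many values. At load $z$, edge $e$ costs
$$\ell_e^\theta(z)=\alpha_e^\theta z+\beta_e,\qquad \alpha_e^\theta>0,\quad \beta_e\ge 0 .$$
The slopes may have any joint distribution. The cost of a route is the sum of the costs of its edges.

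### 2.2. Effect of Heterogeneous Information

Population H has mass $\lambda\in[0,1]$, and all its members observe the same signal $t$. The signal takes finitely many values, each with positive probability, and has an arbitrary joint distribution with $\theta$. Population L has mass $1-\lambda$ and observes nothing. Only Theorem 5 considers several TISs.

The *posterior slopes* and their means are
$$a_e(t)=\mathbb E[\alpha_e^\theta\mid t],\qquad \bar a_e=\mathbb E[a_e].$$
We often omit the argument $t$, and we write $z_+=\max\{z,0\}$.

## 3. Bayesian Routing Game

### 3.1. Populations of Nonatomic Players

A strategy profile consists of distributions $\sigma^L$ and $\sigma^H(t)$ over routes. Let $u_e$ be the load of population L on edge $e$. Let $q_e(t)\ge u_e$ be the total load, and let $\bar q_e=\mathbb E[q_e]$. Given $t$, the expected edge costs, route costs, and least route cost are
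$$c_e(t)=a_e(t)q_e(t)+\beta_e,\qquad c_r(t)=\sum_{e\in r}c_e(t),\qquad m(t)=\min_r c_r(t).$$

**Definition 1.** A profile is a *Bayesian Wardrop Equilibrium* (BWE) if each $\sigma^H(t)$ is supported on routes with $c_r(t)=m(t)$, and $\sigma^L$ is supported on routes of least expected cost under the belief of population L.

Under both beliefs of Section 4, these costs are continuous in the profile. A BWE therefore exists by Kakutani's theorem.

The condition on H is the optimality condition of a convex program (Beckmann, McGuire, and Winsten 1956). It says that $q(t)$ is the unique minimizer of
$$\Phi_t(z)=\sum_e\Big(\tfrac12a_e(t)z_e^2+\beta_ez_e\Big)\tag{1}$$
over all loads $z$ obtained by adding an $o$–$d$ flow of value $\lambda$ to $u$.

### 3.2. Equilibrium Costs and Value of Information

Costs are always evaluated under the true distribution. The population costs and the social cost are
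$$C^H=\mathbb E[m],\qquad C^L=\sum_r\sigma^L_r\,\mathbb E[c_r],\qquad C=\lambda C^H+(1-\lambda)C^L=\mathbb E\sum_e q_ec_e .$$
Since $c_r\ge m$, we have $C^H\le C\le C^L$.

The *baseline* load $y$ is the Wardrop equilibrium for the costs $\bar a_ez+\beta_e$, and $C^0>0$ is its cost. This is the outcome at $\lambda=0$. The *relative individual value* and the *social value* of information are
$$V=C^L-C^H,\qquad W=C^0-C .$$

## 4. Beliefs

We use two belief structures, both described by LAS.

**Common prior.** Population L knows the joint distribution of $(\theta,t)$. It evaluates route $r$ at $\mathbb E[c_r]$.

**Marginal beliefs.** Population L knows the two marginal distributions and treats $\theta$ and $t$ as independent. It evaluates route $r$ at
$$\hat c_r=\sum_{e\in r}\hat c_e,\qquad \hat c_e=\bar a_e\bar q_e+\beta_e .$$
We write $\nu=\min_r\hat c_r$. LAS prove their theorems under this structure. In the terminology of Eyster and Rabin (2005), population L is fully cursed.

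## 5. Equilibrium

In this section the network is parallel. We first record facts that hold under either belief. The feasible set in (1) is $\{z\ge u:\sum_ez_e=1\}$, and in a BWE
$$q_e=\max\Big\{u_e,\frac{m-\beta_e}{a_e}\Big\};\qquad\text{in particular, } c_e>m\ \Rightarrow\ q_e=u_e. \tag{2}$$
The baseline is $y_e=(C^0-\beta_e)_+/\bar a_e$, and
$$\nu\le C^0,\quad\text{with equality if and only if }\bar q=y. \tag{3}$$
Indeed, some route with $y_e>0$ has $\bar q_e\le y_e$, which gives the inequality. If $\nu=C^0$, then $\bar q\ge y$, and both vectors sum to one. The converse is immediate.

### 5.1. Equilibrium Characterization

For the rest of Section 5, beliefs are marginal. The following comparison replaces the enumeration of strategy profiles used for two routes.

**Lemma 1.** *Consider a BWE at $\lambda$ and a BWE, marked by primes, at $\lambda'\ge\lambda$. Then $\nu'\le\nu$. Moreover, $m'(t)\ge m(t)$ and $u'\le q(t)$ for every $t$.*

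*Proof of Lemma 1.* If $u=u'$, then $q=q'$ by (1), and the claims hold. Otherwise let
$$S=\{e:u'_e>u_e\},\qquad T=\{e:u'_e<u_e\}.$$
The set $T$ is nonempty because $\lambda'\ge\lambda$.

Fix $t$ and apply (2). If $m'\ge m$, then $q'_e\ge q_e$ for all $e\notin T$. If $m'\le m$, then $q'_e\le q_e$ for all $e\notin S$. Both loads sum to one, so in either case
$$\sum_{e\in S}q'_e(t)\ge\sum_{e\in S}q_e(t),\qquad \sum_{e\in T}q'_e(t)\le\sum_{e\in T}q_e(t). \tag{4}$$
Hence some $e\in T$ has $\bar q'_e\le\bar q_e$. As $u_e>0$, we obtain $\nu'\le\hat c'_e\le\hat c_e=\nu$.

Every $e\in S$ has $u'_e>0$, so $\hat c'_e=\nu'\le\nu\le\hat c_e$ and $\bar q'_e\le\bar q_e$. The first inequality in (4) is therefore an equality for every $t$.

Suppose that $m'<m$ at some $t$. Then $q'_e\le q_e$ outside $S$, with equal sums, so $q'_e=q_e$ outside $S$. For $e\in T$ this gives $q'_e\ge u_e>u'_e$. Thus $m'=c'_e=c_e\ge m$, a contradiction.

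So $m'\ge m$ for every $t$. Then $q'_e\ge q_e$ on $S$, with equal sums, and hence $u'_e\le q'_e=q_e$ on $S$. Outside $S$ we have $u'_e\le u_e\le q_e$. ∎

**Proposition 1 [Uniqueness and monotonicity].** *For each $\lambda$, the equilibrium load $q^\lambda=(q^\lambda(t))_t$ is unique, and it is continuous in $\lambda$. The function $\Psi(\lambda)=\mathbb E[\Phi_t(q^\lambda(t))]$ is nonincreasing, and $\Psi(\lambda)=\Psi(\lambda')$ only if $q^\lambda=q^{\lambda'}$.*

*Proof of Proposition 1.* By Lemma 1, $q(t)$ is feasible for the program that $q'(t)$ uniquely solves. Thus $\Phi_t(q'(t))\le\Phi_t(q(t))$, with equality only if the two loads agree. Taking $\lambda=\lambda'$ and exchanging the two equilibria gives uniqueness. The claims about $\Psi$ follow from the same inequality.

The strategy space is compact, and the equilibrium conditions are closed in $(\lambda,\sigma)$. Uniqueness therefore implies continuity. ∎

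The load $q^1(t)$ is the Wardrop equilibrium for the slopes $a(t)$. Let $E^*$ be the set of routes that minimize $\bar a_e\bar q^1_e+\beta_e$. Define
$$\Lambda_3=1-\sum_{e\in E^*}\min_tq_e^1(t),\qquad
\Lambda_2=\max\{\lambda\le\Lambda_3:\bar q^\lambda=y\},\qquad
\Lambda_1=\min\{\lambda:q^\lambda=q^{\Lambda_2}\}. \tag{5}$$
The extrema exist by continuity, and $0\le\Lambda_1\le\Lambda_2\le\Lambda_3\le1$.

**Proposition 2 [Equilibrium regimes].**

1. *$\bar q^\lambda=y$ on $[0,\Lambda_2]$.*
2. *$\Psi$ is strictly decreasing on $[0,\Lambda_1]$, and $q^\lambda$ is constant on $[\Lambda_1,\Lambda_2]$.*
3. *$q^\lambda=q^1$ if and only if $\lambda\ge\Lambda_3$.*

*Proof of Proposition 2.* Part 1 follows from (3), because $\nu$ is nonincreasing in $\lambda$.

For part 2, constancy on $[\Lambda_1,\Lambda_2]$ follows from Proposition 1. For strict decrease, suppose that $\lambda<\lambda'\le\Lambda_2$ and $\Psi(\lambda)=\Psi(\lambda')$. We show that $\lambda\ge\Lambda_1$.

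Take equilibria at $\lambda$, $\lambda'$, and $\Lambda_2$, marked by zero, one, and two primes. We have $q=q'$. Some route $e$ has $u_e>u'_e$, so $q'_e>u'_e$ and $c'_e=m'$ for every $t$. Lemma 1 gives $c''_e\ge m''\ge m'=c'_e$, so $q''_e\ge q'_e$. Both loads have mean $y_e$. They are therefore equal, and $m''=m'$. Since $u''\le q'(t)$, equation (2) now gives $q''\le q'$ on all routes. Hence $q''=q'=q$, and $\lambda\ge\Lambda_1$.

For part 3, suppose that $q^\lambda=q^1$. Then $u$ is supported on $E^*$ and $u_e\le\min_tq^1_e(t)$, so $\lambda\ge\Lambda_3$. Conversely, if $\lambda\ge\Lambda_3$, choose such a vector $u$ of mass $1-\lambda$ and assign $q^1(t)-u$ to H. This is a BWE, so $q^\lambda=q^1$ by uniqueness. ∎

### 5.2. Remarks on Equilibrium Structure

In the first two regimes, population L exactly offsets the mean displacement of traffic caused by the TIS. In the third regime, $(\Lambda_2,\Lambda_3)$, it no longer can.

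In the instance of LAS, $q^1(t)$ uses both routes for both signals, so $\mathbb E[c_1]=\mathbb E[c_2]=\hat c_2$. The slope and load of route 1 move in opposite directions, so $\hat c_1>\mathbb E[c_1]$. Thus $E^*=\{2\}$, and $\Lambda_3$ is the load of route 1 after a normal report. This is their third threshold.

## 6. Value of Information

### 6.1. Individual Value of Information

We first compare the two populations with each other. Under a common prior, the corresponding threshold result is due to Wu, Amin, and Ozdaglar (2021).

**Theorem 1.** *On a parallel network with marginal beliefs, $C^H$ is nondecreasing in $\lambda$. For $\lambda\in[0,1)$, we have $V>0$ if $\lambda<\Lambda_3$ and $V=0$ if $\lambda\ge\Lambda_3$.*

*Proof of Theorem 1.* Lemma 1 gives the first claim. Next, $V=0$ exactly when every route used by L costs $m(t)$ for every $t$. For $\lambda<1$, this says that every loaded route costs $m(t)$, that is, $q^\lambda=q^1$. Proposition 2 completes the proof. ∎

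We now compare each population with the baseline. The independence condition below holds if incidents are independent across edges and the TIS reports on each edge with independent noise. It also holds for every signal when only one edge is incident-prone.

**Theorem 2.** *Fix $\lambda\in(0,1]$ and either belief structure.*

1. *If the network is series-parallel and the posterior slopes $(a_e)_{e\in E}$ are independent, then every BWE satisfies $C^H\le C^L\le C^0$. Consequently $W\ge\lambda V\ge0$.*
2. *If the network is not series-parallel, then for every $\delta>0$ there are costs with one incident-prone edge, and a perfect signal, for which every BWE satisfies $C^L\ge C\ge(1+\lambda^2/3-\delta)\,C^0$.*

*Proof of Theorem 2.* **Part 1.** Let $t$ and $t'$ give the same posterior slopes on all edges other than $e$. The loads $q(t)$ and $q(t')$ minimize (1) over the same set. Adding the two optimality inequalities gives
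$$\big(a_e(t)-a_e(t')\big)\big(q_e(t)^2-q_e(t')^2\big)\le0 .$$
Conditionally on the other slopes, $a_e$ and $q_e$ thus have nonpositive covariance. By independence, the conditional mean of $a_e$ is $\bar a_e$. Hence $\mathbb E[a_eq_e]\le\bar a_e\bar q_e$, that is, $\mathbb E[c_e]\le\hat c_e$.

Under a common prior, this gives $C^L=\min_r\mathbb E[c_r]\le\nu$. Under marginal beliefs, it gives $C^L\le\sum_r\sigma_r^L\hat c_r=\nu$.

To bound $\nu$, we use a known property of series-parallel networks (Milchtaich 2006). If a flow $y$ has positive value, at least that of a flow $z$, then some route has $y_e>0$ and $y_e\ge z_e$ on all its edges. This follows by induction, since the hypothesis passes to both parts of a series composition and to at least one part of a parallel composition.

Apply the property with $z=\bar q$. Each edge of the resulting route $r$ lies on a shortest baseline route, so $r$ has baseline cost $C^0$. Therefore $\nu\le\hat c_r\le C^0$. Finally, $W=C^0-C^L+\lambda V\ge\lambda V$.

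**Part 2.** We adapt the example of Braess (1968). An acyclic two-terminal network that is not series-parallel has distinct nodes $o',v,w,d'$ joined by internally disjoint directed paths $o'v$, $o'w$, $vw$, $vd'$, $wd'$ (Duffin 1965; Valdes, Tarjan, and Lawler 1982). Add a path from $o$ to $o'$ and a path from $d'$ to $d$. By acyclicity, these meet the other five only at $o'$ and $d'$.

Give every edge outside this subgraph the cost $z+3$. Give every edge inside it the cost $\varepsilon z$, with the following exceptions:

- one edge on each of $o'v$ and $wd'$ costs $z$;
- one edge on each of $o'w$ and $vd'$ costs $\varepsilon z+1$;
- one edge on $vw$ has an incident with probability $\varepsilon$, which raises its slope to $\varepsilon^{-2}$.

Let routes 1, 2, and 3 be the routes of the subgraph through $vd'$, $o'w$, and $vw$, respectively, with flows $f_1,f_2,f_3$. Route 1 always costs at most $2+O(\varepsilon)$, so outside edges are unused. Up to $O(\varepsilon)$, routes 1 and 2 cost $2-f_2$ and $2-f_1$. In the normal state, route 3 costs $2-f_1-f_2+O(\varepsilon)$.

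Under either belief, L evaluates the incident-prone edge $e$ at no less than $u_e/\varepsilon$. So L sends only $O(\varepsilon)$ along route 3. The same holds at the baseline, where averaging the costs of routes 1 and 2 gives $C^0\le3/2+O(\varepsilon)$.

In the normal state, route $i\in\{1,2\}$ costs $f_i+O(\varepsilon)$ more than route 3. So H sends only $O(\varepsilon)$ along routes 1 and 2, and $f_3=\lambda+O(\varepsilon)$. The social cost in that state is at least
$$(1-f_1)^2+(1-f_2)^2+f_1+f_2\ \ge\ \tfrac12(3+f_3^2).$$
Hence $C\ge(3+\lambda^2)/2-O(\varepsilon)$, and a small $\varepsilon$ proves the claim. ∎

### 6.2. Social Value of Information

**Theorem 3.** *On a parallel network with marginal beliefs, the social value $W$, as a function of $\lambda$,*

1. *is strictly increasing on $[0,\Lambda_1]$;*
2. *is constant on $[\Lambda_1,\Lambda_2]$;*
3. *is a concave quadratic on $(\Lambda_2,\Lambda_3)$, if there are two routes and two signal values;*
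4. *is constant on $[\Lambda_3,1]$.*

*Proof of Theorem 3.* Since $C=2\Psi(\lambda)-\sum_e\beta_e\bar q_e$, we have
$$W=2\big(\Psi(0)-\Psi(\lambda)\big)+\sum_e\beta_e(\bar q^\lambda_e-y_e).$$
Parts 1, 2, and 4 follow from Proposition 2.

For part 3, note that $\bar q\ne y$ throughout $(\Lambda_2,\Lambda_3)$. By continuity, one fixed route $g$ has $\bar q_g>y_g$ on this interval. Let $f$ be the other route. By (3), $\hat c_g>C^0\ge\hat c_f$. So L uses only $f$, and $q_g(t)=\min\{\lambda,q^1_g(t)\}$.

Label the signals so that $q_g^1(t_1)\le q_g^1(t_2)$. We have $\lambda<q^1_g(t_2)$, because $q^\lambda\ne q^1$. If also $\lambda\le q_g^1(t_1)$, the loads would be deterministic and H would always use $g$. That would give $\hat c_g=\mathbb E[c_g]\le\mathbb E[c_f]=\hat c_f$, which is false.

Thus the cost at $t_1$ does not depend on $\lambda$, and the cost at $t_2$ is
$$a_g(t_2)\lambda^2+\beta_g\lambda+a_f(t_2)(1-\lambda)^2+\beta_f(1-\lambda).$$
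This is a convex quadratic. ∎

The vertex of this quadratic is $(2a_f+\beta_f-\beta_g)/(2a_f+2a_g)$, evaluated at $t_2$. Its position relative to $\Lambda_2$ and $\Lambda_3$ gives the three cases in Theorem 2 of LAS, now for a signal of any accuracy.

When the posterior slopes are dependent, $W$ can be negative. To bound the loss, we bound the cost at each signal by an affine function of the slopes, whose expectation does not depend on their correlation. The next lemma supplies the coefficients. A fraction with numerator zero is read as zero.

**Lemma 2.** *Let $(y_e)_{e\in P}$ be a positive probability vector, and let $b_e\in[0,1)$. Define*
$$v_e=(1-b_e)^{-1/2},\qquad \kappa=\Big(\sum_ey_ev_e\Big)^{-1},\qquad \tau_e=\kappa y_ev_e .$$
*Let $z\ge0$. Let $q\ge0$ satisfy $\sum_eq_e\le1$, with $q_e>0$ whenever $b_e<z$. Then*
$$z+\sum_ey_e(b_e-z)_+-\sum_e\frac{\tau_e^2(z-b_e)_+}{q_e}\ \le\ \frac98-\kappa^2. \tag{6}$$

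*Proof of Lemma 2.* Write $\langle\cdot\rangle$ for the average with weights $y$. Since $(z-b_e)v_e^2=1+(z-1)v_e^2$, the Cauchy–Schwarz inequality gives
$$\sum_e\frac{\tau_e^2(z-b_e)_+}{q_e}\ge\Big(\sum_e\tau_e\sqrt{(z-b_e)_+}\Big)^2=\kappa^2G^2,\qquad G:=\Big\langle\sqrt{(1+(z-1)v^2)_+}\Big\rangle .$$
It suffices to show that
$$F:=\langle\max\{z,b\}\rangle+\kappa^2(1-G^2)\le 9/8.$$

If $z\ge1$, the function $v\mapsto\sqrt{1+(z-1)v^2}$ is convex. Jensen's inequality gives $G^2\ge1+(z-1)/\kappa^2$, and so $F\le1$.

Now let $z=1-s^2$ with $0<s\le1$. Put $w=\min\{v,1/s\}$ and $\bar w=\langle w\rangle$. Then
$$G=\big\langle\sqrt{1-s^2w^2}\big\rangle,\qquad \max\{z,b\}=1-s^2(w/v)^2 .$$
The ratio $w/v$ is nonincreasing in $v$, so Chebyshev's sum inequality gives $\bar w\le\langle v\rangle\langle w/v\rangle$. Hence $\langle(w/v)^2\rangle\ge\langle w/v\rangle^2\ge\kappa^2\bar w^2$, and
$$F-1\le\kappa^2\big(1-G^2-s^2\bar w^2\big).$$

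For $s=1$, the right side is zero. For $s<1$, write $\bar w=p+(1-p)/s$ with $p\in[0,1]$. The concave function $\sqrt{1-s^2w^2}$ lies above its chord on $[1,1/s]$, so $G\ge p\sqrt{1-s^2}$. Also $\bar w^2\ge4p(1-p)/s$. Therefore
$$1-G^2-s^2\bar w^2\le2p(1-p)(1-s)\le\frac{s(1-s)}2\,\bar w^2\le\frac{\bar w^2}8 .$$
Since $\kappa\bar w\le1$, we conclude that $F\le9/8$. ∎

**Theorem 4.** *Consider any parallel network, any joint distribution of state and signal, any $\lambda\in[0,1]$, and any BWE.*

1. *Under a common prior, $C^H\le C\le C^L\le\frac98C^0$.*
2. *Under marginal beliefs, $C^H\le C\le\frac98C^0$.*
3. *Under marginal beliefs, $C^L\le2C^0$.*

*In particular, $W\ge-C^0/8$ under both beliefs. The constant $9/8$ for $C$ and the constant $2$ for $C^L$ cannot be lowered, even for two routes.*

*Proof of Theorem 4.* Scale costs so that $C^0=1$. Let $P=\{e:\beta_e<1\}$ be the support of $y$. On $P$ we have $\bar a_e=(1-\beta_e)/y_e$. The coefficients of Lemma 2 satisfy
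$$\sum_{e\in P}\tau_e=1,\qquad\sum_{e\in P}\tau_e^2\,\frac{1-b_e}{y_e}=\kappa^2. \tag{7}$$

**Part 1.** Take $b=\beta$ in Lemma 2. Consider the probability vectors $\omega$ on $P$ with $\omega_eu_e\le\tau_e^2$ for all $e$. Such vectors exist: either $u_e=0$ for some $e\in P$, or $\sum_P\tau_e^2/u_e\ge1$ by Cauchy–Schwarz.

Choose one that minimizes $\sum_e\omega_e\beta_e$, and let $\beta^*$ be the largest free-flow time in its support. If $\beta_e<\beta^*$, then $\omega_eu_e=\tau_e^2$, since otherwise weight could be moved to $e$.

Fix $t$ and put $z=\max\{m,\beta^*\}$. If $e\in P$ has $\beta_e<z$, then either $\beta_e<m$ or $u_e>0$, so $q_e>0$. We claim that for all $e\in P$,
$$\omega_e(c_e-z)+\frac{\tau_e^2(z-\beta_e)_+}{q_e}\le\tau_e^2a_e. \tag{8}$$

- Suppose that $\beta_e<z$. Then (8) is equivalent to $(\tau_e^2/q_e-\omega_e)(c_e-z)\ge0$. If $c_e>z$, then $q_e=u_e$ by (2), and the first factor is nonnegative. If $c_e<z$, then $z=\beta^*$, so $\omega_e=\tau_e^2/u_e\ge\tau_e^2/q_e$.
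- Suppose that $\beta_e\ge z$. The claim is trivial unless $\omega_e>0$ and $c_e>z$. In that case $\beta_e=z$ and $q_e=u_e$, so the left side equals $\omega_eu_ea_e\le\tau_e^2a_e$.

Summing (8) and applying (6) gives
$$\sum_{e\in P}\omega_ec_e\le\frac98-\kappa^2+\sum_{e\in P}\tau_e^2a_e .$$
Neither $\omega$ nor $\tau$ depends on $t$. Taking expectations and using (7), we obtain $C^L=\min_e\mathbb E[c_e]\le9/8$.

**Part 2.** The case $\lambda=0$ is trivial, so let $\lambda>0$. If $u_e>0$, then $\hat c_e=\nu\le1$ by (3), and therefore
$$e\in P,\qquad u_e\le\bar q_e\le y_e. \tag{9}$$
Choose $\kappa\in(0,1]$ so that the numbers
$$\tau_e=\max\big\{u_e,\ \kappa y_e(1-\beta_e)^{-1/2}\big\},\qquad e\in P,$$
sum to one. This is possible because the sum is $1-\lambda$ at $\kappa=0$ and at least one at $\kappa=1$.

Put $b_e=1-(\kappa y_e/\tau_e)^2$. Then $\kappa$ and $\tau$ are the coefficients of Lemma 2 for $b$. Moreover $\beta_e\le b_e<1$, and $b_e>\beta_e$ only if $\tau_e=u_e>0$.

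Define $\tilde a_e=a_e-(b_e-\beta_e)/q_e$, so that $c_e=\tilde a_eq_e+b_e$. When $b_e>\beta_e$, Jensen's inequality and (9) give $\mathbb E[1/q_e]\ge1/y_e$. Hence, for all $e\in P$,
$$\mathbb E[\tilde a_e]\le(1-b_e)/y_e. \tag{10}$$

We claim that for all $t$ and all $e\in P$,
$$u_e(c_e-m)+\frac{\tau_e^2(m-b_e)_+}{q_e}\le\tau_e^2\tilde a_e+u_e(b_e-m)_+. \tag{11}$$
If $q_e=0$, then $u_e=0$ and $b_e=\beta_e\ge m$, and the claim is clear. If $q_e>0$, then (11) is equivalent to
$$\big(\tau_e^2/q_e-u_e\big)\big(c_e-\max\{m,b_e\}\big)\ge0 .$$
If the second factor is positive, then $q_e=u_e\le\tau_e$, and the first factor is nonnegative. If the second factor is negative, then $b_e>c_e\ge\beta_e$. So $\tau_e=u_e\le q_e$, and the first factor is nonpositive. This proves (11).

By (2) and (9), $\sum_eq_ec_e=m+\sum_{e\in P}u_e(c_e-m)$. Sum (11), use $u_e\le y_e$, and apply (6) with $z=m$. This gives
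$$\sum_eq_ec_e\le\frac98-\kappa^2+\sum_{e\in P}\tau_e^2\tilde a_e .$$
Taking expectations and using (10) and (7), we obtain $C\le9/8$.

**Part 3.** If $m>1$, then $a_eq_e\ge m-1$ on $P$. Cauchy–Schwarz then gives $\sum_Py_e^2a_e\ge m-1$. Hence
$$\mathbb E[(m-1)_+]\le\sum_{e\in P}y_e^2\bar a_e\le1. \tag{12}$$

Let $\sigma^L_e>0$, so that $\bar a_e\bar q_e\le1-\beta_e$ by (3). By (12), it suffices to show that $\mathbb E[c_e]\le1+\mathbb E[(m-1)_+]$. If $u_e=0$, this follows from $c_e=\max\{\beta_e,m\}$. If $u_e>0$, then (2) gives
$$c_e=\beta_e+a_eu_e+(m-\beta_e)\Big(1-\frac{u_e}{q_e}\Big)\le1+u_e\Big(a_e-\frac{1-\beta_e}{q_e}\Big)+(m-1)_+ .$$
The middle term on the right has nonpositive expectation, because $\mathbb E[1/q_e]\ge1/\bar q_e$.

**Sharpness.** Take two routes with $\beta=(0,1)$. Each has an incident independently with probability $\varepsilon$. The normal slopes are $(s,\varepsilon)$, and the incident slopes are $(A/\varepsilon,B/\varepsilon)$. The TIS sends an alarm exactly when some incident occurs, without locating it.

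The alarm has probability $2\varepsilon-\varepsilon^2$, and the posterior slopes after it are asymptotic to $(A,B)/(2\varepsilon)$ as $\varepsilon\to0$. In the Wardrop equilibrium after an alarm, the load on route 2 tends to $A/(A+B)$. The cost of that equilibrium, times the alarm probability, tends to $AB/(A+B)$.

First let $s=A=B=1$ and $\lambda=1$. Without an alarm, everyone takes route 1 at cost 1, so $C\to3/2$ under either belief. The mean slopes tend to $(2,1)$, so $C^0\to4/3$. The ratio tends to $9/8$.

Next let $s=\varepsilon$ and $A>1$. Then
$$y_2\to\frac{A-1}{A+B},\qquad C^0\to\frac{A(1+B)}{A+B}. \tag{13}$$
Fix $\lambda$ with $0<1-\lambda<(A-1)/(A+B)$. Let L take route 2. Let H take route 1 when there is no alarm, and complete the Wardrop equilibrium after an alarm. For small $\varepsilon$ we have $\bar q_2<y_2$, so this is a BWE under marginal beliefs. Here $C^L\to1+AB/(A+B)$, and
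$$\frac{C^L}{C^0}\to\frac{A+B+AB}{A+AB}.$$
This tends to 2 as $B\to\infty$ and then $A\downarrow1$. ∎

The incidents in these examples are independent. Theorem 2 does not apply because an alarm without a location makes the *posterior* slopes dependent.

Finally, we allow several TISs under a common prior, as in Wu, Amin, and Ozdaglar (2021). There are finitely many populations. Population $i$ has mass $\lambda^i$ and observes a finite-valued signal $t^i$, and the state and the signals have an arbitrary joint distribution. The load is $q_e=\sum_i\lambda^i\sigma^i_e(t^i)$, and the realized cost is $\ell_e=\alpha_e^\theta q_e+\beta_e$. In a BWE, $\sigma^i(t^i)$ is supported on routes that minimize $\mathbb E[\ell_e\mid t^i]$. Let $C^i$ be the expected cost of population $i$.

**Theorem 5.** *On a parallel network with any number of TISs and a common prior, every BWE satisfies $C^i\le\frac54C^0$ for all $i$. The constant cannot be lowered, even for the social cost with two routes and two populations of equal size.*

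*Proof of Theorem 5.* Normalize $C^0=1$ and define $P$ as before. Let $\rho=\min_e\mathbb E[\ell_e]$. A player may ignore her signal, so $C^i\le\rho$. We may assume that $\rho>1$.

For $e\in P$, put
$$d_e=\mathbb E[\alpha_e^\theta q_e]\ge\rho-\beta_e,\qquad h_e=\frac{1-\beta_e}{d_e^2}.$$
By Cauchy–Schwarz, $d_e^2\le\bar a_e\,\mathbb E[\alpha_e^\theta q_e^2]$. Equivalently,
$$y_e\le h_e\,\mathbb E[\alpha_e^\theta q_e^2]. \tag{14}$$

Let $f\in P$ maximize $h_e$. No player on $e$ gains by switching to $f$. Summing over populations and signals gives $\mathbb E[q_e(\ell_e-\ell_f)]\le0$, and so
$$\mathbb E[\alpha_e^\theta q_e^2]\le\mathbb E[q_e\,\alpha_f^\theta q_f]+(\beta_f-\beta_e)_+\,\bar q_e .$$
Insert this in (14) and sum over $e\in P$. Since $h_e\le h_f$ and $\sum_Pq_e\le1$,
$$1\le h_fd_f+\max_{e\in P}h_e(\beta_f-\beta_e)_+ .$$

The first term is at most $(1-\beta_f)/(\rho-\beta_f)$. For the second, if $\beta_e<\beta_f$, then
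$$h_e(\beta_f-\beta_e)\le\frac{1-\beta_e}{\rho-\beta_e}\cdot\frac{\beta_f-\beta_e}{\rho-\beta_e}\le\frac{\beta_f}{\rho^2}.$$
Rearranging gives
$$\rho-1\le\frac{\beta_f(\rho-\beta_f)}{\rho^2}\le\frac14 .$$

For sharpness, use the two-route network from the proof of Theorem 4, with $s=\varepsilon$, $A>1$, and $B<A/4<1$. There are two populations of mass $1/2$. If route 2 has an incident, both are alerted. If only route 1 has an incident, a fair coin selects one population to be alerted. Otherwise neither is.

Let an alerted population take route 2, and let an unalerted one take route 1. As $\varepsilon\to0$, each population has
$$\mathbb E\big[(\ell_1,\ell_2)\,\mathbf 1_{\text{alerted}}\big]\to(A/4,\;B),\qquad
\mathbb E\big[(\ell_1,\ell_2)\,\mathbf 1_{\text{not alerted}}\big]\to(A/4,\;1).$$
The profile is therefore a BWE for small $\varepsilon$, and $C\to B+A/4$. Now let $A\to4$ and $B\to1$. By (13), the ratio $C/C^0$ tends to $2/(8/5)=5/4$. ∎

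## 7. Concluding Remarks

Under marginal beliefs, the regimes that LAS found on two routes persist on every parallel network with affine costs and fixed free-flow times. On these networks, one TIS raises the social cost by at most one eighth. Under a common prior, several TISs raise it by at most one quarter. If incidents are independent and a single TIS reports on each road with independent noise, neither population is harmed, and this remains true on series-parallel networks.

The constants $9/8$ and $5/4$ depend on our assumptions. By Theorem 2 with $\lambda=1$, the ratio $C/C^0$ can approach $4/3$ on every network that is not series-parallel. The same happens on two routes if free-flow times are random too. With equally likely cost pairs $(z,\,1+\varepsilon z)$ and $(1+\varepsilon z,\,z)$, full information costs $1$, while the baseline cost tends to $3/4$.

We leave two questions open. One is the sharp constant for series-parallel networks with dependent posterior slopes. The other is the shape of $W$ in the third regime, beyond two routes and a binary signal.
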